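\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,times,hyperref}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathbb L}
\newcommand{\1}{\mathbf 1}
\newcommand{\0}{\mathbf 0}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{LE}[theorem]{Lemma}
\newtheorem{CO}[theorem]{Corollary}
\newtheorem{DE}[theorem]{Definition}
\newtheorem{EG}[theorem]{Example}
\newtheorem*{claim}{Claim}
\newenvironment{cproof}{\begin{proof}[Proof of Claim]\renewcommand{\qedsymbol}{$\Diamond$}}{\end{proof}}

\title{Dyadic linear programming:\\ sharp bounds on precision and support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a dyadic linear program, every variable must have a finite binary expansion. Abdi, Cornu\'ejols, Guenin and Tun\c{c}el solved such programs in polynomial time, over any additive group containing $1/p^k$ for a prime $p$ and all $k$. We show that one fraction $1/N$ in the group suffices to decide feasibility, unboundedness and attainment of the linear programming optimum, provided that $N\geq(\Delta-1)(\Delta-2)$. Here $\Delta$ bounds the subdeterminants of the constraint matrix. This threshold does not depend on the dimension, and it is exact. The dyadic optimal solution that our algorithm finds has at most $\lceil 2\log_2\Delta\rceil$ bits after the binary point and meets the best possible support bound in terms of $\Delta$. For $m$ equations with coefficients bounded by $t$, we determine the worst-case support size to within $2m$. For $0,1$ matrices it is $(\frac12+o(1))\,m\ln m/\ln\ln m$. This answers two questions of those authors.

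\medskip\noindent{\bf Keywords.} Dyadic rational, linear programming, bounded subdeterminants, Frobenius problem, sparse solution, polynomial algorithm.
\end{abstract}

\section{Introduction}

The \emph{dyadic} numbers are the fractions whose denominator is a power of two. They are the numbers that binary arithmetic can store without rounding. More generally, for a prime $p$, call a fraction \emph{$p$-adic} if its denominator is a power of $p$, and \emph{$[p]$-adic} if its denominator has no prime factor above $p$. Each of these families is an additive subgroup $\cL$ of $\R$, and gives rise to the \emph{$\cL$-linear program}
\[
\sup\{w^\top x: Ax\leq b,\ x\in\cL^n\},
\]
with $A\in\Z^{m\times n}$ and $b,w$ integral. We also consider the \emph{standard form}, with constraints $Ax=b$, $x\geq\0$.

Abdi, Cornu\'ejols, Guenin and Tun\c{c}el \cite{ACGT} proved that these programs are solvable in polynomial time when $\cL$ has a membership oracle and contains the $p$-adic numbers for a given prime $p$. They also gave two bounds for dyadic solutions in terms of $\|A\|_\infty$, the largest absolute value of an entry of $A$. First, a denominator $2^k$ with
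\begin{equation}\label{old-k}
k\leq\left\lceil\log_2n+(2n+1)\log_2\bigl(\|A\|_\infty\sqrt{n+1}\bigr)\right\rceil
\end{equation}
suffices for feasibility. Second, if a program in standard form has an optimal solution, then it has one whose number of nonzero entries is at most
\begin{equation}\label{old-supp}
m\,(1+0.84\ln m+1.68\ln\|A\|_\infty).
\end{equation}

Their method relies on the density of $\cL$. Once the precision is fixed, the problem is an integer program. How much precision does the method really need? Must it grow with the dimension? What is the true analogue of Carath\'eodory's theorem for dyadic solutions? Can one efficiently find a solution that has both small denominators and small support? We answer these questions below. In this introduction, $\Delta$ is the largest absolute value of a minor of $A$ of order $\rank(A)$, and equations are assumed to be linearly independent.

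Let us first describe the closest earlier work. Dense sets of numbers are also used by Brakensiek and Guruswami \cite{BG} for linear programming over rings, and by Guenin and Tun\c{c}el \cite{GT} for extensions of total dual integrality. On the discrete side, Veselov and Chirkov \cite{VC} showed that a full-dimensional polyhedron with $\Delta\leq2$ has an integral point. For larger $\Delta$, Gribanov and Veselov \cite{GV} find integral points under a width condition that grows with the dimension. Kuhlmann and Weismantel \cite{KW} show that the vertices of the integer hull lie on faces whose dimension is bounded in terms of $\Delta$. For integer equations without sign constraints, sharp support bounds in terms of subdeterminants are due to Aliev, Averkov, De Loera and Oertel \cite{AADO} and to Dubey and Liu \cite{DL}. The rest of the paper is arranged as follows.

In Section~\ref{sec:found}, we replace density by a finite condition. If $\cL$ contains $1/N$ for a positive integer
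\[
N\geq(\Delta-1)(\Delta-2),
\]
then a face of the feasible polyhedron meets $\cL^n$ exactly when its affine hull does. For every $\Delta\geq3$, this fails for $N=(\Delta-1)(\Delta-2)-1$. The case $\Delta=2$, $N=1$ gives the theorem of Veselov and Chirkov. The proof has two parts. We pass to a minimal face whose affine hull meets $\cL^n$, and show that its dimension is at most $\log_2\Delta$. We then round inside this face by solving a coin problem for the denominators of its vertices.

In Section~\ref{sec:alg}, we make the proof algorithmic. Under the same finite condition, we decide in polynomial time whether the program is infeasible, is unbounded, or attains the value of its linear relaxation. The polynomial-time solvability theorem of \cite{ACGT} is a special case.

In Section~\ref{sec:frac}, we replace \eqref{old-k} by
\[
k\leq\lceil2\log_2\Delta\rceil,
\]
and show that this many bits are necessary for infinitely many $\Delta$.

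In Section~\ref{sec:supp}, we show that the same solution meets the best possible support bound for every $m$ and $\Delta$. We then consider $\|A\|_\infty\leq t$. Let $s$ be the largest number of distinct odd primes whose product is at most $t\sqrt m$. For all $m$ and $t$, the worst-case support size lies between $(s-2)m$ and $(s+2)m$. It therefore equals
\[
(1+o(1))\;\frac{m\ln(t\sqrt m)}{\ln\ln(t\sqrt m)}\qquad\text{as }t\sqrt m\to\infty.
\]
This improves \eqref{old-supp} by an unbounded factor and settles two questions in \cite[Section~6]{ACGT}. The first is whether the bounds for dyadic programs resemble those for dyadic equations; they do. The second is where the answer lies between $m$ and $m\ln m$ when $t=1$; it is of neither order. The lower bound uses $0,1$ matrices built from affine planes.

Section~\ref{sec:concl} lists some remaining questions.

\section{Foundational results}\label{sec:found}

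This section proves the threshold theorem. We first fix a setting that covers both forms of the program. We then study minimal faces, and finally show how to round inside them.

\subsection{A finite substitute for density}

For an integral matrix of full row rank, $\gcd(\cdot)$ denotes the greatest common divisor of its maximal minors. It is $1$ if there are no rows. Throughout, let
\[
P=\{x\in\R^n: Mx=f,\ Cx\leq h\},
\]
where the data are integral and the rows of $M$, if any, are linearly independent. Write $c^j$ for row $j$ of $C$, and $C_I$ for the rows indexed by $I$. Call $I$ a \emph{basis} if the rows of $M$ and $C_I$ form a basis of the row space of $\binom MC$. From now on,
\[
\Delta:=\max\left\{\gcd\binom{M}{C_I}: I\text{ a basis}\right\}.
\]
For $Ax\leq b$, this is at most the parameter used in the introduction. For $Ax=b$, $x\geq\0$ with $A$ of full row rank, the two are equal. A vector $x$ is \emph{$1/N$-integral} if $Nx$ is integral. We count $P$ among its own faces.

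\begin{theorem}\label{threshold}
Let $\cL$ be an additive subgroup of $\R$ containing $1/N$ for some positive integer $N\geq(\Delta-1)(\Delta-2)$. Then, for every nonempty face $G$ of $P$,
\[
G\cap\cL^n\neq\emptyset\quad\Longleftrightarrow\quad\aff(G)\cap\cL^n\neq\emptyset.
\]
\end{theorem}

The threshold cannot be lowered, even in dimension one.

\begin{EG}\label{interval}
For $\Delta\geq3$, let $P_\Delta:=\{x\in\R:\Delta x\geq1,\ (\Delta-1)x\leq1\}$. Then $\aff(P_\Delta)=\R$, and $\ell/N\in P_\Delta$ if and only if $\ell(\Delta-1)\leq N\leq\ell\Delta$. So $P_\Delta$ has no $1/N$-integral point if some integer $\ell$ satisfies
\begin{equation}\label{gap}
\ell\Delta<N<(\ell+1)(\Delta-1).
\end{equation}
This is the case for $N=(\Delta-1)(\Delta-2)-1$ and $\ell=\Delta-3$.
\end{EG}

We may assume that $\binom MC$ has rank $n$. Otherwise, a unimodular change of variables brings it to the form $(M'\ \0)$ with $M'$ of full column rank, and we drop the variables of the zero columns. The change can be computed in polynomial time, and it preserves $\cL^n$ and $\Delta$. Thus every nonempty face has a vertex. By Cramer's rule, the least common denominator of the entries of a vertex is at most $\Delta$.

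\subsection{Affine hulls and basic faces}

In this subsection and the next, $\cL$ is any additive subgroup of $\R$ containing $\Z$.

Let $F$ be a nonempty face of $P$, of dimension $d$. Write $\aff(F)=\{x:Dx=e\}$, where $D$ has $n-d$ independent rows: those of $M$, and some rows of $C$ whose inequalities are tight on $F$. The Hermite normal form gives a unimodular matrix $V=(V_1\ U)$ with $DV=(B\ \0)$, where $B$ is square and nonsingular and $U\in\Z^{n\times d}$. Then
\begin{equation}\label{param}
\aff(F)=\{z+Uy:y\in\R^d\},\qquad z:=V_1B^{-1}e.
\end{equation}
Let $\gamma(F)$ be the least common denominator of the entries of $B^{-1}e$. The point $z$ is $1/\gamma(F)$-integral, and $\gamma(F)$ divides $\det B$. If $d=n$, we take $z=\0$ and $\gamma(F)=\det B=1$.

The next lemma restates the Hermite normal form test of \cite[Theorem~2.7]{ACGT}.

\begin{LE}\label{index}
$\aff(F)$ meets $\cL^n$ if and only if $1/\gamma(F)\in\cL$.
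\end{LE}
\begin{proof}
Both $V$ and $V^{-1}$ map $\cL^n$ into itself. Hence $\aff(F)$ meets $\cL^n$ if and only if all entries of $B^{-1}e$ lie in $\cL$. Together with $1$, these entries generate the group $\frac1{\gamma(F)}\Z$.
\end{proof}

The following faces play the part that vertices play in linear programming.

\begin{DE}
A face $F$ of $P$ is \emph{$\cL$-basic} if $\aff(F)$ meets $\cL^n$ and no proper face of $F$ has this property.
\end{DE}

For a fixed face $F$, let $\kappa_j$ be the greatest common divisor of the entries of $c^jU$.

\begin{LE}\label{basic}
Let $F$ be an $\cL$-basic face of dimension $d$.
\begin{enumerate}[\;\;(a)]
\item If $c^jx\leq h_j$ defines a facet of $F$, then $\kappa_j$ has a prime factor $q$ with $q\cL\neq\cL$.
\item For every vertex $v$ of $F$, there is a set $J$ of $d$ facet-defining inequalities of $F$, all tight at $v$, such that $C_JU$ is nonsingular. Moreover,
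\[
\prod_{j\in J}\kappa_j\ \text{ divides }\ \det(C_JU),\qquad\text{and}\qquad\gamma(F)\,|\det(C_JU)|\leq\Delta.
\]
\end{enumerate}
In particular, $2^d\gamma(F)\leq\Delta$.
\end{LE}
\begin{proof}
{\bf (a)} The facet has affine hull $\aff(F)\cap\{x:c^jx=h_j\}$, and $c^jU\neq\0$. If the statement fails, then $\kappa_j\cL=\cL$. By Lemma~\ref{index} we have $z\in\cL^n$, so $h_j-c^jz=\kappa_j\lambda$ for some $\lambda\in\cL$. Choose $y\in\Z^d$ with $c^jUy=\kappa_j$. Then $z+\lambda Uy$ lies in $\cL^n$ and in the affine hull of the facet. This contradicts the minimality of $F$.

{\bf (b)} In the coordinates $y$ of \eqref{param}, $F$ is a full-dimensional polyhedron in $\R^d$. A vertex lies on $d$ facets with independent normals, which gives $J$. Row $j$ of $C_JU$ is divisible by $\kappa_j$, which gives the divisibility. Finally,
\[
\binom{D}{C_J}V=\begin{pmatrix}B&\0\\ C_JV_1&C_JU\end{pmatrix}.
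\]
Hence $\binom D{C_J}$ is nonsingular, and it equals $\binom M{C_I}$ for a basis $I$. So $|\det B|\,|\det(C_JU)|\leq\Delta$, and $\gamma(F)\leq|\det B|$.

The last assertion follows because $\kappa_j\geq2$ for $j\in J$, by (a).
\end{proof}

\subsection{Rounding inside a basic face}

We use Schur's bound for the coin problem \cite{Brauer}: if nonnegative integers have greatest common divisor $1$ and maximum $\alpha$, then every integer $R\geq(\alpha-1)(\alpha-2)$ is a nonnegative integer combination of them. Lemma~\ref{coin} in the appendix recalls a constructive proof.

\begin{LE}\label{round}
Let $F$ be an $\cL$-basic face, and let $N\geq(\Delta-1)(\Delta-2)$ be a positive multiple of $\gamma(F)$. Then $F$ contains a $1/N$-integral point.
\end{LE}
\begin{proof}
Let $d=\dim F$. If $d=0$, then $F=\{z\}$ and we are done. Assume $d\geq1$, and consider
\[
K:=\{(x,\xi)\in\R^{n+1}:Dx=\xi e,\ Cx\leq\xi h,\ \xi\geq0\}.
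\]
This is a pointed cone of dimension $d+1$, with linear hull $\{(x,\xi):Dx=\xi e\}$. Call $\xi$ the \emph{height}. We need an integral point of $K$ of height $N$.

Choose $d+1$ linearly independent extreme rays of $K$. Let $u^0,\ldots,u^d$ be their primitive integral generators, with heights $a_0,\ldots,a_d$. An extreme ray of positive height passes through $(v,1)$ for a vertex $v$ of $F$, and the height of its generator is the least common denominator of $v$. Thus $0\leq a_i\leq\Delta$, and not all $a_i$ are zero. Put
\[
g:=\gcd(a_0,\ldots,a_d),\qquad\alpha:=\max_i a_i/g.
\]
If $g=1$, then $N\geq(\alpha-1)(\alpha-2)$, so $N=\sum_i\mu_ia_i$ with integers $\mu_i\geq0$. The point $\sum_i\mu_iu^i$ is as required. Assume from now on that $g\geq2$.

The vector $(Nz,N)$ is integral and equals $\sum_i\lambda_iu^i$ for some rationals $\lambda_i$. Let
\[
\zeta:=\sum_i(\lambda_i-\lfloor\lambda_i\rfloor)\,u^i.
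\]
This is an integral point of $K$. Its height $H$ satisfies $H\equiv N\pmod g$ and $H<\sum_ia_i\leq(d+1)g\alpha$. Put $R:=(N-H)/g\in\Z$. If
\begin{equation}\label{R}
R\geq(\alpha-1)(\alpha-2),
\end{equation}
then $R=\sum_i\mu_ia_i/g$ with integers $\mu_i\geq0$, and $\zeta+\sum_i\mu_iu^i$ is as required. Since $R$ is an integer greater than $N/g-(d+1)\alpha$, inequality \eqref{R} follows from
\begin{equation}\label{suff}
N\geq g\bigl(\alpha^2+(d-2)\alpha+1\bigr).
\end{equation}

\begin{claim}
If $\Delta\geq2d+2$, then \eqref{suff} holds.
\end{claim}
\begin{cproof}
Let $\beta:=g\alpha$, so that $2\leq g\leq\beta\leq\Delta$. The function $x\mapsto\beta^2/x+x$ is nonincreasing on $[2,\beta]$. Since $d\geq 1$, the function $x\mapsto x^2/2+(d-2)x$ is increasing for $x\geq2$. Hence the right-hand side of \eqref{suff} is
\[
\frac{\beta^2}{g}+g+(d-2)\beta\ \leq\ \frac{\beta^2}2+2+(d-2)\beta\ \leq\ \frac{\Delta^2}2+2+(d-2)\Delta.
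\]
The last expression equals $(\Delta-1)(\Delta-2)-\Delta(\Delta/2-d-1)$, which is at most $N$.
\end{cproof}

By the claim and Lemma~\ref{basic}, we may assume that $2^d\leq\Delta\leq2d+1$. This leaves two cases.

\emph{Case 1: $d=2$ and $\Delta\in\{4,5\}$.} Let $v$ be any vertex of $F$, and take $J$ from Lemma~\ref{basic}. That lemma forces $\gamma(F)=1$, $\kappa_j=2$ for both $j\in J$, and $|\det(C_JU)|=4$. So $z$ is integral and $\frac12C_JU$ is unimodular. It follows that
\[
v=z+U(C_JU)^{-1}(h_J-C_Jz)
\]
is $1/2$-integral. Hence every $a_i$ is at most $2$, so $g=2$ and $\alpha=1$. Now \eqref{suff} reads $N\geq4$, which holds because $N\geq6$.

\emph{Case 2: $d=1$ and $\Delta\in\{2,3\}$.} Here $\alpha=1$, and $N\geq\Delta-1\geq g-1$. If $R\geq0$, then \eqref{R} holds. Otherwise,
\[
2g-1\leq N+g\leq H<a_0+a_1\leq2g.
\]
Then $u^0+u^1-\zeta$ is an integral point of $K$ of height $1$, and we multiply it by $N$.
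\end{proof}

\begin{proof}[Proof of Theorem~\ref{threshold}]
One direction is trivial. Suppose that $\aff(G)$ meets $\cL^n$, and note that $\Z\subseteq\cL$. Then $G$ contains an $\cL$-basic face $F$, and $1/\gamma(F)\in\cL$ by Lemma~\ref{index}. Let $N'$ be the least common multiple of $N$ and $\gamma(F)$. The number $1/N'$ is an integer combination of $1/N$ and $1/\gamma(F)$, so it lies in $\cL$. By Lemma~\ref{round}, $F$ contains a $1/N'$-integral point. This point lies in $G\cap\cL^n$.
\end{proof}

\section{Algorithms: feasibility and attainment}\label{sec:alg}

In this section we make the following assumptions on $\cL$.
\begin{center}
\begin{tabular}{ll}
(group)&$\cL$ is an additive subgroup of $\R$.\\
(precision)&We are given a positive integer $N\geq(\Delta-1)(\Delta-2)$ with $1/N\in\cL$.\\
(membership)&An oracle tells us whether a given rational lies in $\cL$.
\end{tabular}
\end{center}
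The first and third are as in \cite{ACGT}, and the second replaces their density assumption. The number $N$ is part of the input, in binary. The algorithm never computes $\Delta$.

We use standard polynomial-time subroutines for linear programming, for finding implicit equalities, and for computing a Hermite normal form with its unimodular transformation \cite{KB,Sch}. A face is stored as a set of inequalities that are set to equality, so its description does not grow.

\subsection{Finding a point in a face}

The input is a nonempty face $G$ of $P$.

\medskip\noindent{\em {\bf Step 1}: Test the affine hull.}
Compute $D,e,B,V$ and $\gamma(G)$ for $G$. If $1/\gamma(G)\notin\cL$, then some row $u^\top$ of $B^{-1}$ has $u^\top e\notin\cL$. The vector $u^\top D$ is a row of $V^{-1}$, so it is integral. Hence $u$ certifies that $Dx=e$ has no solution in $\cL^n$. Return $u$ and stop.

\medskip\noindent{\em {\bf Step 2}: Descend to a basic face.}
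Set $F:=G$. For each row $j$ of $C$ in turn, let $F':=F\cap\{x:c^jx=h_j\}$. If $F'\neq\emptyset$ and $1/\gamma(F')\in\cL$, replace $F$ by $F'$.

\begin{claim}
The final face $F$ is $\cL$-basic.
\end{claim}
\begin{cproof}
By Lemma~\ref{index}, $\aff(F)$ meets $\cL^n$. Suppose that the same holds for a proper face $F''$ of $F$. Some inequality $j$ is tight on $F''$ but not on $F$. When $j$ was examined, the face $F'$ contained $F''$, so it passed the test. Then $j$ is tight on the final face, a contradiction.
\end{cproof}

\noindent{\em {\bf Step 3}: Find independent extreme rays.}
If $F$ is a point, return it. Otherwise, form the cone $K$ of Lemma~\ref{round}. The linear function $\xi+\1^\top(\xi h-Cx)$ is positive on $K\setminus\{\0\}$. Setting it equal to $1$ gives a polytope of dimension $d=\dim F$, whose vertices correspond to the extreme rays of $K$.

Find $d+1$ affinely independent vertices, one at a time. To get the next one, maximize and minimize a linear function that is constant on the vertices already found but not on the polytope. Scaling these vertices gives $u^0,\ldots,u^d$.

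\medskip\noindent{\em {\bf Step 4}: Round.}
Let $N'$ be the least common multiple of $N$ and $\gamma(F)$. Compute $g$, $\zeta$ and $R$ as in Lemma~\ref{round}, with $N'$ in place of $N$. If $g=1$, take $\zeta=\0$ and $R=N'$. Use Lemma~\ref{coin} to write $R=\sum_i\mu_ia_i/g$. By the proof of Lemma~\ref{round}, one of the integral vectors
\[
\zeta+\sum_i\mu_iu^i,\qquad N'\Bigl(\sum_iu^i-\zeta\Bigr)
\]
lies in $K$ and has the form $(y,N')$. Test both, and return $y/N'$.

\medskip
Each step makes polynomially many calls to the subroutines and the oracle, on inputs of polynomial size.

\subsection{The outcomes of an $\cL$-linear program}

\begin{theorem}\label{main}
Assume (group), (precision) and (membership), and let $w\in\Z^n$. In oracle polynomial time, we can determine which of the following holds for $\sup\{w^\top x:x\in P\cap\cL^n\}$, and certify the answer:
\begin{enumerate}[\;\;(i)]
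\item it is infeasible;
\item it is unbounded;
\item $\tau:=\max\{w^\top x:x\in P\}$ is finite and is attained on $P\cap\cL^n$;
\item it is feasible and $\tau$ is finite, but $\tau$ is not attained on $P\cap\cL^n$.
\end{enumerate}
In cases (ii)--(iv) we find a rational feasible solution. In case (iii) this solution is optimal and lies in an $\cL$-basic face.
\end{theorem}
\begin{proof}
If $P=\emptyset$, return a Farkas certificate. Otherwise, run Steps 1--4 with $G=P$. They either establish (i) or give a point $\bar x\in P\cap\cL^n$.

If the linear relaxation is unbounded, find an integral recession direction $r$ of $P$ with $w^\top r>0$. The points $\bar x+kr$, $k=0,1,\ldots$, lie in $P\cap\cL^n$, which certifies (ii).

Otherwise, run Steps 1--4 on the optimal face $G$ of the relaxation. If they return a point, then this point and an optimal dual solution certify (iii). If not, (iv) holds.

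In (i) and (iv), the vector $u$ of Step~1 is accompanied by a strictly complementary dual solution, for the objective $\0$ or $w$ respectively. That solution proves that $Dx=e$ holds on $G$. These are the certificates introduced in \cite[Theorems~2.11 and~3.4]{ACGT}.
\end{proof}

Suppose that $\cL$ is dense and $P\cap\cL^n\neq\emptyset$. By \eqref{param} with $F=P$, the set $z+U\cL^d$ is dense in $\aff(P)$, so $P\cap\cL^n$ is dense in $P$. The supremum is then $\tau$, and (iv) says exactly that no optimal solution exists.

If $\cL$ contains the $p$-adic numbers, Hadamard's inequality supplies a power $N$ of $p$, of polynomial size, that satisfies (precision). In case (iv), running the algorithm on $P\cap\{x:w^\top x\geq\tau-\epsilon\}$, with $N$ chosen for that system, gives a solution within any rational $\epsilon>0$ of the supremum. Thus Theorem~\ref{main} contains the polynomial-time solvability theorem of \cite{ACGT}. It also applies to the discrete group $\cL=\frac1N\Z$.

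\begin{CO}
Given $P$ and a positive integer $N\geq(\Delta-1)(\Delta-2)$, we can find a $1/N$-integral point of $P$, or certify that there is none, in polynomial time.\qed
\end{CO}

\section{The exact fractionality of dyadic solutions}\label{sec:frac}

How many digits does an optimal solution need? We give the answer for the $p$-adic numbers, for any prime $p$.

\begin{theorem}\label{frac}
If a $p$-adic linear program over $P$ has an optimal solution, then in polynomial time we can find one that lies in a basic face and is $1/p^k$-integral, where
\[
k\leq\lceil2\log_p\Delta\rceil.
\]
\end{theorem}
\begin{proof}
Let $\cL$ be the $p$-adic numbers, and run Steps 1--3 on the optimal face of the relaxation. For the resulting face $F$, the number $\gamma(F)$ is a power of $p$ by Lemma~\ref{index}. It is at most $\Delta$ by Lemma~\ref{basic}. This proves the theorem if $F$ is a point.

Otherwise, try Step~4 with $N'=\gamma(F),\,p\gamma(F),\,p^2\gamma(F),\ldots$ until a candidate passes the test. This happens at the latest when $N'$ is the least power of $p$ with $N'\geq\Delta^2$. By Hadamard's inequality, the number of trials is polynomial.
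\end{proof}

In either form of the program, if $A$ has rank $\rho\geq 1$, we obtain $k\leq\lceil2\rho\log_p(\|A\|_\infty\sqrt\rho)\rceil$. When $\rho=n$ and Hadamard's inequality is nearly tight, this improves \eqref{old-k} only in lower-order terms. In standard form, however, the number of variables disappears from the bound. For bounded $\Delta$, a bounded number of digits suffices in every dimension.

The bound of Theorem~\ref{frac} cannot be reduced by even one digit.

\begin{EG}
For every prime $p$ and all sufficiently large $j$, there is a $\Delta$ with $\lceil2\log_p\Delta\rceil=2j+1$ such that the interval $P_\Delta$ of Example~\ref{interval} has no $1/p^{2j}$-integral point.
\end{EG}
\begin{proof}
Let $T:=p^j>2$, and let $a$ be the least positive integer with $a(a-1)>T$. A prime power above $2$ is not a product of two consecutive integers, so $(a-1)(a-2)<T$. Put $\Delta:=T+a$ and $\ell:=T-a+1$. Then
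\[
\ell\Delta=T^2+T-a(a-1)\ <\ T^2\ <\ T^2+T-(a-1)(a-2)=(\ell+1)(\Delta-1).
\]
This is \eqref{gap} with $N=p^{2j}$. Since $a=O(\sqrt T)$, we have $T^2<\Delta^2\leq pT^2$ for large $j$.
\end{proof}

For instance, a dyadic point of $[\frac1{21},\frac1{20}]$ needs $9=\lceil2\log_221\rceil$ bits.

\section{The support size of dyadic solutions}\label{sec:supp}

We now consider the standard form
\begin{equation}\label{std}
\min\{w^\top x:Ax=b,\ x\geq\0,\ x\in\cL^n\},\qquad A\in\Z^{m\times n},\ b\in\Z^m.
\end{equation}
In this section, $\cL$ consists of the $p$-adic or the $[p]$-adic numbers, for a fixed prime $p$. Let $q_1<q_2<\cdots$ be the primes $q$ with $q\cL\neq\cL$. In the dyadic case these are the odd primes. Note that an integer lies in $q_i\cL$ only if it is divisible by $q_i$.

Consider the sequence
\begin{equation}\label{seq}
\underbrace{q_1,\ldots,q_1}_{m},\ \underbrace{q_2,\ldots,q_2}_{m},\ \underbrace{q_3,\ldots,q_3}_{m},\ \ldots
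\end{equation}
Let $\nu_m(\Delta)$ be the largest $d\geq0$ such that the product of its first $d$ terms is at most $\Delta$.

\subsection{Examples that force full support}

The first example has a block structure. Up to sign, its rows are those used by Oertel, Paat and Weismantel \cite{OPW}, and similar rows appear in \cite{ACGT,DL}.

\begin{EG}\label{blocks}
For all positive integers $m$ and $\Delta$, there is a feasible program \eqref{std} with $m+\nu_m(\Delta)$ variables such that $A$ has rank $m$, its minors of order $m$ are at most $\Delta$ in absolute value, and every feasible solution has full support.
\end{EG}
\begin{proof}
Deal the first $\nu_m(\Delta)$ terms of \eqref{seq} cyclically to the $m$ rows. Row $i$ receives distinct primes; let $Q_i$ be their product. Give row $i$ its own variables and the equation
\[
Q_ix_{i,0}-\sum_{q\mid Q_i,\ q\text{ prime}}\frac{Q_i}{q}\,x_{i,q}=1.
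\]
The largest minor of order $m$ has absolute value $\prod_iQ_i\leq\Delta$.

The system has a strictly positive real solution, so the affine hull of the feasible polyhedron is $\{x:Ax=b\}$. The coefficients in each row have greatest common divisor $1$, so this hull has an integral point. By Theorem~\ref{threshold}, the program is feasible.

In a feasible solution, the signs force $x_{i,0}>0$. If $x_{i,q}=0$, then row $i$ gives $1\in q\cL$, which is false.
\end{proof}

In such block examples, the products of primes appear as entries of $A$. The next construction obtains the same effect from much smaller entries, which may be $0$ and $1$. Its main step is the incidence count for the nets of finite geometry; see Bruck \cite{Bruck}.

\begin{EG}\label{plane}
Let $m,t,r$ be positive integers, and let $Q:=q_1\cdots q_r$. In each of the following cases, there is a matrix $A\in\{0,1,\ldots,t\}^{m\times n}$ such that every $x\in\cL^n$ with $Ax=A\1$ has full support.
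\begin{enumerate}[\;\;(a)]
\item If $Q/q_1\leq t$, we can have $n=rm$.
\item If $Q/q_1\leq kt$ for an integer $k$, and $\pi\geq\max\{k,\sqrt m\}$ is a prime, we can have $n\geq r(m-k\pi)$.
\end{enumerate}
\end{EG}
\begin{proof}
In both cases the columns are indexed by $Y\times\{1,\ldots,r\}$ for some set $Y$, and $Ax=A\1$ implies
\begin{equation}\label{key}
\sum_{i=1}^r\frac Q{q_i}\,(x_{y,i}-1)=0\qquad\text{for all }y\in Y.
\end{equation}
This suffices. Indeed, if $x\in\cL^n$ and $x_{y,i}=0$, then \eqref{key} gives $Q/q_i\in q_i\cL$, which is false.

{\bf (a)} Take $|Y|=m$, and let $A$ be the coefficient matrix of \eqref{key}.

{\bf (b)} Index the rows by any set $X$ of $m$ points of the affine plane $\mathbb F_\pi^2$. For a subset $S$ of the plane, let $\chi^S\in\R^X$ be the incidence vector of $S\cap X$. Fix $k$ parallel classes of lines, and let $W\subseteq\R^X$ be the span of the vectors $\chi^\ell$ over the $k\pi$ lines $\ell$ in these classes.

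\begin{claim}
For every $y\in X$ and every integer $c$ with $0\leq c\leq kt$, there is a vector $a^{y,c}\in\{0,\ldots,t\}^X$ with $a^{y,c}+c\chi^{\{y\}}\in W$.
\end{claim}
\begin{cproof}
Write $c=\omega_1+\cdots+\omega_k$ with each $\omega_j\in\{0,\ldots,t\}$. Let $\ell_j$ be the line through $y$ in class $j$, and put
\[
a^{y,c}:=\sum_{j=1}^k\omega_j\chi^{\ell_j}-c\chi^{\{y\}}.
\]
The entry at $y$ is $0$. Any other point lies on at most one $\ell_j$, so its entry is $0$ or some $\omega_j$.
\end{cproof}

Choose $Y\subseteq X$ so that the vectors $\chi^{\{y\}}$, $y\in Y$, give a basis of $\R^X/W$. Then $|Y|\geq m-k\pi$. Let column $(y,i)$ of $A$ be $a^{y,Q/q_i}$. Modulo $W$, this column equals $-(Q/q_i)\chi^{\{y\}}$. Reading $A(x-\1)=\0$ modulo $W$ therefore gives \eqref{key}.
\end{proof}

\subsection{From basic faces to small support}

The count below is that of Dubey and Liu \cite{DL}; see also \cite[Lemma~5.6]{ACGT}. There it is applied to equations without sign constraints, where every variable of a minimal solution contributes a prime. With sign constraints, Lemma~\ref{basic} gives a prime only for the facet-defining variables. These turn out to be enough.

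\begin{theorem}\label{supp}
Suppose that $A$ has rank $m$ and \eqref{std} has an optimal solution. Then the optimal solutions found in Theorems~\ref{main} and~\ref{frac} have at most
\[
m+\nu_m(\Delta)
\]
nonzero entries. For every $m$ and $\Delta$, no smaller bound holds for all matrices whose minors of order $m$ are at most $\Delta$ in absolute value.
\end{theorem}
\begin{proof}
The solution lies in an $\cL$-basic face $F$, say of dimension $d$. Let $S$ be the set of coordinates that do not vanish identically on $F$, and let $A_S$ consist of the corresponding columns. Then $\aff(F)=\{x:Ax=b,\ x_j=0\ \forall j\notin S\}$, so
\[
|S|=d+\rank(A_S)\leq d+m.
\]

In standard form, $\kappa_j$ is the greatest common divisor of row $j$ of $U$. The rows of $U$ outside $S$ are zero. Since $U$ consists of $d$ columns of a unimodular matrix, it has rank $d$ modulo any prime $q$. Hence $q$ divides $\kappa_j$ for at most $|S|-d\leq m$ indices $j\in S$.

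Take $J$ from Lemma~\ref{basic}(b), and note that $J\subseteq S$. By Lemma~\ref{basic}(a), each $\kappa_j$ with $j\in J$ is divisible by some $q_i$. Each $q_i$ serves at most $m$ indices. So $\prod_{j\in J}\kappa_j$ is at least the product of the first $d$ terms of \eqref{seq}. It is also at most $\Delta$, whence $d\leq\nu_m(\Delta)$.

Sharpness follows from Example~\ref{blocks} with $w=\0$.
\end{proof}

In the dyadic case $\nu_m(\Delta)\leq\log_3\Delta$. Even this crude estimate, with Hadamard's inequality, gives the bound $m(1+0.46\ln m+0.92\ln\|A\|_\infty)$. So Theorem~\ref{supp} is never weaker than \eqref{old-supp}.

\subsection{Matching bounds in terms of the entries}

Let $\sigma(m,t)$ be the least integer such that every program \eqref{std} with $m$ rows and $\|A\|_\infty\leq t$ that has an optimal solution has one with at most $\sigma(m,t)$ nonzero entries.

\begin{theorem}\label{entries}
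Let $m,t$ be positive integers, and let $s\geq0$ be the largest integer with $q_1\cdots q_s\leq t\sqrt m$. Then
\[
(s-2)\,m\ \leq\ \sigma(m,t)\ <\ (s+2)\,m.
\]
The lower bound holds already for $w=\0$ and matrices with entries in $\{0,1,\ldots,t\}$.
\end{theorem}
\begin{proof}
For the upper bound, delete redundant equations, leaving $m'\leq m$ rows. By Hadamard's inequality,
\[
\Delta\leq(t\sqrt m)^m<(q_1\cdots q_{s+1})^m.
\]
Hence $\nu_{m'}(\Delta)\leq\nu_m(\Delta)<(s+1)m$, and Theorem~\ref{supp} applies. (If $m'=0$, then $x=\0$ is optimal.)

For the lower bound, we may assume that $s\geq3$. We apply Example~\ref{plane} with $r=s-1$, and take $b=A\1$, so that $\1$ is feasible. If $Q/q_1\leq t$, then part (a) gives $\sigma(m,t)\geq(s-1)m$.

Otherwise, let $k:=\lceil Q/(q_1t)\rceil$. Since $Q/(q_1t)>1$ and $Qq_s\leq t\sqrt m$, we have
\[
k\leq\frac{2Q}{q_1t}\leq\frac{2\sqrt m}{q_1q_s}\leq\sqrt m.
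\]
By Bertrand's postulate, there is a prime $\pi$ with $\sqrt m\leq\pi\leq2\sqrt m$. Using $q_1\geq2$ and $q_s\geq2s-1$, we get
\[
rk\pi\leq\frac{4(s-1)\,m}{q_1q_s}\leq m.
\]
Part (b) now gives $\sigma(m,t)\geq rm-rk\pi\geq(s-2)m$.
\end{proof}

The $q_i$ are all the primes with finitely many exceptions. So $\ln(q_1\cdots q_s)\sim s\ln s$ by the prime number theorem, and we obtain the following.

\begin{CO}
As $t\sqrt m\to\infty$,
\[
\sigma(m,t)=(1+o(1))\,\frac{m\ln(t\sqrt m)}{\ln\ln(t\sqrt m)}.
\]
In particular, for dyadic linear programs with a $0,1$ matrix, or with a $0,\pm1$ matrix, the worst-case support size is $(\frac12+o(1))\,m\ln m/\ln\ln m$.\qed
\end{CO}

The lower bound uses neither density nor the constraint $x\geq\0$. It therefore also holds for integer solutions of $Ax=b$, with $q_1,q_2,\ldots$ the sequence of all primes. Thus the upper bound $O(m\ln(t\sqrt m)/\ln\ln(t\sqrt m))$ of Dubey and Liu \cite[Theorem~2]{DL} for that problem has the right order for every $t$, including $t=1$.

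\section{Concluding remarks and open questions}\label{sec:concl}

One choice, that of a minimal face whose affine hull meets $\cL^n$, gave the exact precision threshold, the exact number of digits, and the exact support bound in terms of $\Delta$. These are worst-case guarantees. The algorithm need not minimize the denominator or the support on a given instance.

The descent in Step~2 solves polynomially many linear programs, whereas the algorithm of \cite{ACGT} solves a constant number. Can the guarantees of Theorems~\ref{frac} and~\ref{supp} be met with a constant number?

For a discrete group, Theorem~\ref{main} does not find the optimum in outcome (iv). It would be useful to know how well that optimum can be approximated once the precision is above the threshold.

Finally, Theorem~\ref{entries} determines $\sigma(m,t)/m$ up to an additive constant. Can it be determined up to $o(1)$?

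\appendix
\section{Primer on the coin problem}

We need Schur's bound in constructive form. The argument is classical; see Brauer \cite{Brauer}.

\begin{LE}\label{coin}
Let $a_0,\ldots,a_d$ be nonnegative integers with greatest common divisor $1$ and maximum $\alpha$. Given $R\in\Z$, we can compute in polynomial time integers $\mu_i$ with $\sum_i\mu_ia_i=R$, which are all nonnegative if $R\geq(\alpha-1)(\alpha-2)$.
\end{LE}
\begin{proof}
Discard the $a_i$ that are zero, and let $a_0$ be the smallest of the rest. If $\alpha=1$, take $\mu_0=R$ and all other $\mu_i=0$. Otherwise $a_0\leq\alpha-1$.

Let $\rho_i:=\gcd(a_0,\ldots,a_i)$, so that $\rho_0=a_0$ and $\rho_d=1$. For $i=d,\ldots,1$, suppose inductively that $\rho_i$ divides $R-\sum_{j>i}\mu_ja_j$. The integers $a_i/\rho_i$ and $\rho_{i-1}/\rho_i$ are coprime. So Euclid's algorithm gives $\mu_i$ with $0\leq\mu_i<\rho_{i-1}/\rho_i$ such that $\rho_{i-1}$ divides $R-\sum_{j\geq i}\mu_ja_j$. Finally, $\mu_0:=(R-\sum_{i\geq1}\mu_ia_i)/a_0$ is an integer.

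We have
\[
\sum_{i\geq1}\mu_i\leq\sum_{i\geq1}\Bigl(\frac{\rho_{i-1}}{\rho_i}-1\Bigr)\leq\prod_{i\geq1}\frac{\rho_{i-1}}{\rho_i}-1=a_0-1.
\]
If $R\geq(\alpha-1)(\alpha-2)$, then $R\geq(\alpha-1)(a_0-1)$, and so
\[
\mu_0a_0\geq(\alpha-1)(a_0-1)-\alpha(a_0-1)>-a_0.
\]
Hence $\mu_0\geq0$.
\end{proof}

\end{document}
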